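# Log-concavity and Poisson bounds for exponential multi-server queues fed by $K$ independent customers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A service system is visited by $K$ customers with independent arrival times. We compare the probability $p$ that it misses a performance target with the corresponding probability $\hat p$ under non-homogeneous Poisson arrivals with the same mean. Three Markovian models with time-varying rates are covered. Their targets bound the queue length or the number of lost customers at a station with concave service rates and convex abandonment rates, the longest waiting time in a first-come, first-served $c$-server queue, and the population of a Jackson network with concave service rates at a given time. For identically distributed arrival times, we prove that $1-p$ is log-concave in $K$ and that $\hat p\ge p-p^2/2$, where the constant $1/2$ is the best possible. Both results also hold for queue length and waiting time targets in the $c$-server queue with constant service times. For arbitrary independent arrival times in the Markovian models, we prove $p\le\hat p+\frac54\hat p^2\log^2(3/\hat p)$ whenever $0<\hat p\le1/20$. The Markovian results follow from an Alexandrov–Fenchel inequality for the probability of meeting the target.

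## 1 Introduction

A clinic or a service counter often knows how many customers will come on a given day, but not when each of them will come. Its targets usually concern the whole day: the waiting room should not overflow, few customers should be lost, and nobody should wait too long. Its capacity, however, is commonly planned with a model in which customers arrive according to a non-homogeneous Poisson process (NHPP), so that their total number is random. It is therefore important to know whether a plan that is safe in the Poisson model is safe in the actual system.

*Queues with a fixed number of customers.* Hayashi, Inoue, and Takine [12] study $K$ customers with independent and identically distributed (i.i.d.) arrival times, an input that they call a continuous-time binomial process (CTBP). They express the time-dependent queue length distribution through an auxiliary NHPP model and compute it with a guaranteed error. In a numerical example, they find the CTBP/M/2 queue less variable than the M${}_t$/M/2 queue, and they attribute this to the negative correlation between earlier and later arrivals.

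*Motivation.* Two questions are treated in [12] only by examples. The first is how performance depends on $K$. The second is whether the Poisson model can understate the risk of congestion. Negative correlation does not settle the second question. Suppose that arrival times are i.i.d. and that additional customers can only do harm. A standard argument [17, Sect. 5.4] then gives $p\le2\hat p$, and for general service time distributions the factor 2 cannot be improved. If customers have different arrival time distributions, as in appointment systems, monotonicity alone gives no constant factor at all (see Section 5).

*Related Work.* Scaling limits of queues with CTBP arrivals are derived in [3, 13], and exact transform solutions in [4, 18]. The theory of directional convexity [16] compares expectations of convex performance measures under different inputs, but it does not order the probabilities of events. For the number of arrivals itself, binomial and Poisson tails are compared in [2].

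Our method comes from the theory of strongly log-concave, or Lorentzian, polynomials, developed by Gurvits [11], Anari, Liu, Oveis Gharan, and Vinzant [1], and Brändén and Huh [5]. That theory applies to a single server with fixed service opportunities, because the admissible arrival patterns then form a polymatroid. Kortchemski [15] uses it in this way for parking functions. The Lorentzian property is not preserved by mixtures, however, so this observation does not extend directly to random service times. A one-dimensional precursor of our concavity condition is [11, Prop. 2.2].

*Main Contributions.* For the three Markovian models (M1)–(M3) of Section 2, we prove that the probability of meeting the target satisfies the Alexandrov–Fenchel inequality, with arrival time distributions in place of convex bodies (Theorem 6 and Corollary 7). The key step is a closure property for operations that treat customers according to their rank in a queue (Lemma 4). For these models we obtain the following answers.

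1. With CTBP arrivals, the probability of meeting the target is log-concave in $K$.
2. With CTBP arrivals, $\hat p\ge p-p^2/2$ (Theorem 9). A Poisson risk of 5% thus guarantees an actual risk below 5.14%, where the standard argument gives 10%.
3. With arbitrary independent arrival times and $0<\hat p\le1/20$, we have $p\le\hat p+\frac54\hat p^2\log^2(3/\hat p)$ (Theorem 14).

These bounds hold for every $K$, every number of servers, and every time profile of arrivals, including temporary overload. A separate argument gives the first two results for constant service times (Theorem 8).

Section 2 describes the models. Section 3 proves log-concavity, and Section 4 derives the comparison with NHPP arrivals. Section 5 gives examples that delimit the results, and Section 6 concludes.

## 2 Model

The arrival times of the $K$ customers are independent, with distributions $F_1,\dots,F_K$ on $[0,T]\cup\{\infty\}$. The value $\infty$ represents a no-show, and atoms are allowed. We speak of CTBP arrivals when $F_1=\dots=F_K=F$. The system is empty before time 0. Let $A(t)$ and $D(t)$ denote the numbers of arrivals and service completions in $[0,t]$, and let $L(t)$ denote the number of customers present.

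A *rate function* $\mu(t,\ell)$ vanishes at $\ell=0$, is nondecreasing in $\ell\in\mathbb N=\{0,1,\dots\}$, and is bounded and measurable in $t$ for each $\ell$. Concavity and convexity refer to $\ell$. Each model below consists of a service mechanism and a target.

**(M1) A station with losses.** When $\ell$ customers are present at time $t$, services are completed according to a concave rate function $\mu(t,\ell)$, and customers abandon according to a convex rate function $\theta(t,\ell)$. The capacity $b(t)\in\mathbb N\cup\{\infty\}$ is piecewise constant with finitely many pieces, which may be single points, and $b(t)\le b(t+)$. Customers in excess of the capacity are removed at once. Those who abandon or are removed are *lost*. The target is that at most $r$ customers are lost in $[0,T]$.

**(M2) Waiting times.** There are $c$ exponential servers with a common bounded measurable rate $\mu(t)$. The discipline is first-come, first-served (FCFS), and there are no losses. The target is that nobody waits longer than $\tau$ for service to begin.

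**(M3) A Jackson network.** Station $i=1,\dots,J$ has a concave rate function $\mu_i(t,\ell)$. An arrival enters station $i$ with probability $\nu_i$. After service at $i$, a customer moves to station $k$ with probability $\rho_{ik}$ and leaves with probability $\rho_{i0}$. The target is that at most $r$ customers are in the network at time $T$.

**(D) Constant service times.** There are $c$ FCFS servers, every service takes time $S>0$, and there are no losses. The target is that $L(t)\le b(t)$ for all $t\in[0,T]$ and that nobody waits longer than $\tau\in[0,\infty]$.

**Remark 1.** Model (M1) includes $\mu(t,\ell)=\mu(t)\min(\ell,c(t))$ and $\theta(t,\ell)=\theta(t)(\ell-c(t))^+$, which is the multi-server queue with time-varying staffing and impatience. If $\theta=0$ and $r=0$, the target is that $L(t)\le b(t)$ throughout $[0,T]$ in the queue with unlimited capacity. A constant $b$ then gives the distribution of $\max_{t\le T}L(t)$. A function $b$ that is finite at only one point gives the distribution of $L(t)$, which is computed in [12] for the CTBP/M/$c$ queue.

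Let $V(F_1,\dots,F_K)$ denote the probability that the target is met. It is symmetric, and affine in each argument. Given distributions $F_1,\dots,F_d$, we define

$$
u(x)=V(\underbrace{F_1,\dots,F_1}_{x_1},\dots,\underbrace{F_d,\dots,F_d}_{x_d}),\qquad x\in\mathbb N^d. \tag{1}
$$

For $d=1$ and $F_1=F$, we write $G(k)$ for $u(k)$.

The *Poisson model* has the same service mechanism and target, and its arrivals form a Poisson process with mean measure $F_1+\dots+F_K$. Let $N_1,\dots,N_K$ be independent Poisson variables with mean 1. With $d=K$, the probabilities of missing the target in the original and Poisson models are

$$
p=1-u(1,\dots,1),\qquad \hat p=1-\mathrm E[u(N_1,\dots,N_K)].
$$

For CTBP arrivals, $p=1-G(K)$ and $\hat p=1-\mathrm E[G(N)]$, where $N$ is Poisson with mean $K$.

## 3 Log-concavity in the number of customers

### 3.1 Lorentzian functions and their closure properties

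We call a real symmetric matrix or bilinear form *hyperbolic* if it has at most one positive eigenvalue, counted with multiplicity. Equivalently, it is not positive definite on any two-dimensional subspace. Hyperbolicity is therefore preserved by limits, by linear substitutions, and by subtracting a positive semidefinite matrix. A hyperbolic matrix $H$ satisfies

$$
(v^\top Hv)(w^\top Hw)\le(v^\top Hw)^2\qquad\text{whenever } w^\top Hw\ge0. \tag{2}
$$

Let $e_1,\dots,e_d$ be the unit vectors, and put $e_0=0$.

**Definition 2.** A function $u:\mathbb N^d\to[0,1]$ is *Lorentzian* if it is nonincreasing and the matrix

$$
H_u(x)=\big[u(x+e_i+e_j)\big]_{i,j=0}^d
$$

is hyperbolic for every $x\in\mathbb N^d$.

This is an inhomogeneous version of the condition in [1, 5] for the series $\sum_xu(x)z^x/x!$. Pointwise limits of Lorentzian functions are Lorentzian. By (2),

$$
u(x+e_i+e_j)^2\ge u(x+2e_i)\,u(x+2e_j),\qquad 0\le i,j\le d. \tag{3}
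$$

The case $j=0$ says that $u$ is log-concave in each coordinate.

We associate with $u$ the linear functional on polynomials in $z_1,\dots,z_d$ given by $\langle z^x\rangle=u(x)$, and we put $z_0=1$. A *form* is a polynomial $w=\sum_{i=0}^dw_iz_i$ with $w_i\ge0$ and $\sum_iw_i\le1$. It describes a customer who takes type $i\ge1$ with probability $w_i$, leaves with probability $w_0$, and otherwise causes the target to be missed. A product of forms describes independent customers.

We write $v\preceq w$ if $\langle z^xv\rangle\le\langle z^xw\rangle$ for all $x$. This implies $\langle Pv\rangle\le\langle Pw\rangle$ for every polynomial $P$ with nonnegative coefficients. Since $u$ is nonincreasing, every form satisfies $0\preceq w\preceq1$.

**Lemma 3.** *Let $u$ be Lorentzian and let $P$ be a product of forms. Then $x\mapsto\langle Pz^x\rangle$ is Lorentzian. In particular, $B_P(v,w)=\langle Pvw\rangle$ is a hyperbolic bilinear form on the span of $z_0,\dots,z_d$.*

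This is the local-to-global principle of [1, 5] in our setting. Appendix A gives a short proof by the Bochner method of Shenfeld and van Handel [19] (see also [6]). The next lemma connects it with queues.

**Lemma 4.** *Let $u$ be Lorentzian. For $i=1,\dots,d'$, let $w_{i,1}\succeq w_{i,2}\succeq\cdots$ be forms. Then the following function on $\mathbb N^{d'}$ is Lorentzian:*

$$
u'(x)=\langle P_x\rangle,\qquad P_x=\prod_{i=1}^{d'}\prod_{j=1}^{x_i}w_{i,j}. \tag{4}
$$

*Proof.* Fix $x$, and put $v_0=1$ and $v_i=w_{i,x_i+1}$. Then

$$
u'(x+e_i)=\langle P_xv_i\rangle\le\langle P_x\rangle=u'(x), \tag{5}
$$

so $u'$ is nonincreasing with values in $[0,1]$. The matrix $[B_{P_x}(v_i,v_k)]_{i,k}$ is hyperbolic by Lemma 3. It agrees with $H_{u'}(x)$ except in the diagonal entries with $i\ge1$, where

$$
u'(x+2e_i)=\langle P_xv_iw_{i,x_i+2}\rangle\le\langle P_xv_i^2\rangle .
$$

Hence $H_{u'}(x)$ is a hyperbolic matrix minus a nonnegative diagonal matrix. ∎

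The hypothesis of Lemma 4 says that a customer further back in a queue is treated no better than one in front. Whenever we apply the lemma, unspecified forms are $w_{i,j}=z_i$. For example, taking $w_{i,j}=0$ for $j>r$ shows that

$$
\mathbf 1\{x_i\le r\}\,u(x)\ \text{ is Lorentzian whenever $u$ is.} \tag{6}
$$

**Lemma 5.** *In each of the four models, the function (1) is a pointwise limit of functions of the same kind with finitely supported $F_1,\dots,F_d$.*

*Proof.* Replace each $F_i$ by the empirical distribution of an independent sample of size $n$, and let $u_n$ be the resulting random function. For fixed $x$, $u_n(x)$ is an average of $[0,1]$-valued terms, one for each assignment of sample points to the customers. All but a fraction $O(1/n)$ of the terms use distinct sample points, and these have mean $u(x)$. All but a fraction $O(1/n)$ of the pairs of terms are independent. Thus $u_n(x)\to u(x)$ in $L^2$, and a subsequence converges almost surely for all $x$. ∎

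### 3.2 Markovian queues

**Theorem 6.** *In models (M1), (M2), and (M3), the function (1) is Lorentzian for all $d$ and all $F_1,\dots,F_d$.*

*Proof.* Fix epochs $s_1<\dots<s_m$ in $[0,T]$. Let $u_*(x)$ be the probability of meeting the target when $x_a$ customers arrive at $s_a$, for $a=1,\dots,m$. It suffices to show that $u_*$ is Lorentzian. Indeed, Lemma 4 with $w_{i,j}=F_i(\{\infty\})+\sum_aF_i(\{s_a\})z_a$ then covers finitely supported distributions, and Lemma 5 covers the rest.

We discretize time by a grid of mesh $h$. The grid contains $0$, $T$, the epochs $s_a$, the breakpoints of $b$ in (M1), and the times $s_a+\tau$ in (M2). At each grid point, arrivals are processed first and constraints are checked next.

On each cell $C$ of the grid, we replace the dynamics by one *service step*, specified below. For a fixed $x$, only finitely many states can be reached. On these states, both the service step and the true transition matrix equal $I+\int_CQ(t)\,dt+O(|C|^2)$, where $Q(t)$ is the generator. All matrices involved are substochastic, so the errors add up to $O(h)$. It is thus enough to treat the discretized system.

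At each stage, let $u(x)$ now denote the probability of meeting the target from state $x$. We show by backward induction that it is Lorentzian. We write $u$ for the function just after a step and $u'$ for the function just before it.

*Model (M1).* The state counts the customers who have yet to arrive at each $s_a$, those present (type $\mathrm q$), and those lost (type $\dagger$). We include the relation $z_\dagger\preceq z_{\mathrm q}$ in the induction hypothesis. The terminal function $\mathbf 1\{x_\dagger\le r\}$ satisfies this relation, and it is Lorentzian by (6) applied to the constant 1. Each step has the form (4):

- For the arrivals at $s_a$, we have $w_{a,j}=z_{\mathrm q}$.
- For a capacity check at time $t$, we have $w_{\mathrm q,j}=z_{\mathrm q}$ if $j\le b(t)$, and $w_{\mathrm q,j}=z_\dagger$ otherwise.
- For the service step on $C$, we take $w_{\mathrm q,j}=z_{\mathrm q}+\delta_j(1-z_{\mathrm q})-\varepsilon_j(z_{\mathrm q}-z_\dagger)$, where

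$$
\delta_j=\tfrac12\wedge\int_C[\mu(t,j)-\mu(t,j-1)]\,dt,\qquad
\varepsilon_j=\tfrac12\wedge\int_C[\theta(t,j)-\theta(t,j-1)]\,dt. \tag{7}
$$

In the service step, the $j$-th customer present is served with probability $\delta_j$ and abandons with probability $\varepsilon_j$, independently of the others. Summing over $j$ gives the correct total rates.

By concavity $\delta_j$ is nonincreasing, and by convexity $\varepsilon_j$ is nondecreasing. Since $z_\dagger\preceq z_{\mathrm q}\preceq1$, Lemma 4 applies to all three steps, so $u'$ is Lorentzian. In each step we also have $w_{\dagger,j}=z_\dagger\preceq w_{\mathrm q,l}$ for all $j$ and $l$. The equality in (5) then gives $u'(x+e_\dagger)\le u'(x+e_{\mathrm q})$, which completes the induction.

*Model (M3).* The state counts the customers who have yet to arrive at each $s_a$ and those at each station. Put $R_i=\sum_{k=0}^J\rho_{ik}z_k$. We include in the induction hypothesis that $z_i\preceq R_i$ for every station $i$. The terminal function $\mathbf 1\{x_1+\dots+x_J\le r\}$ satisfies these relations. It is Lorentzian by Lemma 4 applied to the one-variable function $\mathbf 1\{\ell\le r\}$.

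An arrival step has the form (4) with $w_{a,j}=\sum_i\nu_iz_i$. For the service step we take

$$
w_{i,j}=z_i+\delta_{i,j}(R_i-z_i),
$$

where $\delta_{i,j}$ is defined from $\mu_i$ as in (7). Lemma 4 applies to both steps. In both, $z_i\preceq w_{i,j}\preceq R_i$ for every station $i$, so that

$$
u'(x+e_i)\le\langle P_xR_i\rangle=\sum_{k=0}^J\rho_{ik}\langle P_xz_k\rangle\le\sum_{k=0}^J\rho_{ik}\,u'(x+e_k).
$$

This is the relation $z_i\preceq R_i$ for $u'$.

*Model (M2).* Here customers with different deadlines share one queue, and the service step is not of the form (4). The induction is carried out in Appendix B. ∎

**Corollary 7.** *In models (M1), (M2), and (M3), the following hold.*

*(i) For $K\ge2$, the Alexandrov–Fenchel inequality holds:*

$$
V(F_1,F_2,F_3,\dots,F_K)^2\ge V(F_1,F_1,F_3,\dots,F_K)\,V(F_2,F_2,F_3,\dots,F_K).
$$

*(ii) For every $F$, the sequence $G$ is nonincreasing and $G(K)^2\ge G(K-1)G(K+1)$ for $K\ge1$.*

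*(iii) For $K\ge1$, the map $F\mapsto V(F,\dots,F)^{1/K}$ is concave.*

*Proof.* Parts (i) and (ii) follow from Theorem 6 and (3). For (iii), we may assume $K\ge2$. Take $d=2$ and $w_s=(1-s)z_1+sz_2$. The function $\phi(s)=\langle w_s^K\rangle$ is either identically zero or positive on $(0,1)$. Apply (2) to $B_P$ with $P=w_s^{K-2}$ and to the vectors $z_2-z_1$ and $w_s$. This gives $K\phi\phi''\le(K-1)(\phi')^2$, so $\phi^{1/K}$ is concave. ∎

Part (ii) describes the effect of $K$: each further customer reduces the chance of meeting the target by at least as large a proportion as the preceding one. For the population sizes used in [12], it gives $G(900)\,G(1100)\le G(1000)^2$. By (iii), choosing the best arrival distribution from a convex set is a concave maximization problem.

### 3.3 Queues with constant service times

For model (D) we use a different tool, the discrete Prékopa–Leindler inequality of Klartag and Lehec [14]. It states that if $f_1,\dots,f_4:\mathbb Z^m\to[0,\infty)$ satisfy

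$$
f_1(a)f_2(a')\le f_3\big(\lfloor\tfrac{a+a'}2\rfloor\big)\,f_4\big(\lceil\tfrac{a+a'}2\rceil\big)\qquad\text{for all }a,a',
$$

with coordinatewise rounding, then $(\sum f_1)(\sum f_2)\le(\sum f_3)(\sum f_4)$. For cumulative arrival counts, the two rounded midpoints are obtained by merging two streams and splitting the result in round-robin order.

**Theorem 8.** *In model (D), for every $F$, the sequence $G$ is nonincreasing and log-concave.*

*Proof.* Let $X_1\le X_2\le\cdots$ be the arrival times. The $n$-th service begins at $\max_{0\le j<n/c}(X_{n-jc}+jS)$. It follows that

$$
L(t)=\max_{j\ge0}\{A(t)-A(t-(j+1)S)-jc\}.
$$

Moreover, nobody waits longer than $\tau$ if and only if, for each $j\ge1$, every closed interval shorter than $jS-\tau$ contains at most $jc$ arrivals. The target is therefore a family of upper bounds on the numbers of arrivals in intervals. In particular, $G$ is nonincreasing.

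By Lemma 5, we may assume that $F$ has finite support. Fix $s$, and let $G_s(n)$ be the probability of meeting the target with $n$ customers drawn from $F$ and one extra customer at $s$. List the atoms of $F$ in increasing order and insert $s$ as an additional entry, in position $i$. Let $m$ be the length of the list, and let $q_l$ be the mass of entry $l\ne i$.

We regard $a\in\mathbb Z^m$, with $a_0=0$, as a vector of cumulative counts. If $a_0\le\dots\le a_m$ and $a$ meets the target, put

$$
W(a)=\prod_{l\ne i}\frac{q_l^{\,a_l-a_{l-1}}}{(a_l-a_{l-1})!},
$$

and otherwise put $W(a)=0$. Over any range of positions, the increments of $\lfloor(a+a')/2\rfloor$ and $\lceil(a+a')/2\rceil$ have the same sum as those of $a$ and $a'$, and they differ by at most one. Hence they obey every integer bound that both $a$ and $a'$ obey. By the log-concavity of $1/n!$,

$$
W(a)W(a')\le W\big(\lfloor\tfrac{a+a'}2\rfloor\big)W\big(\lceil\tfrac{a+a'}2\rceil\big).
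$$

For $\epsilon\in\{0,1\}$, let $\mathcal A_n^\epsilon(j)=\{a:\ a_{i-1}=j,\ a_i=j+\epsilon,\ a_m=n\}$, and let $U_n^\epsilon(j)$ be the sum of $W$ over this set. Then

$$
\sum_jU_n^0(j)=\frac{G(n)}{n!},\qquad\sum_jU_{n+1}^1(j)=\frac{G_s(n)}{n!}.
$$

Take $a\in\mathcal A^1_{k+1}(j)$ and $a'\in\mathcal A^0_{k-1}(l)$. If $j+l=2n$, the lower and upper midpoints lie in $\mathcal A_k^0(n)$ and $\mathcal A_k^1(n)$, respectively. If $j+l=2n+1$, they lie in $\mathcal A_k^1(n)$ and $\mathcal A_k^0(n+1)$. In both cases, the Klartag–Lehec inequality applied to the restrictions of $W$ gives

$$
U^1_{k+1}(j)\,U^0_{k-1}(l)\le U^1_k\big(\lfloor\tfrac{j+l}2\rfloor\big)\,U^0_k\big(\lceil\tfrac{j+l}2\rceil\big).
$$

A second application, in dimension one, yields $G_s(k)G(k-1)\le G_s(k-1)G(k)$. Integrating over $s$ with respect to $F$, we obtain $G(k+1)G(k-1)\le G(k)^2$. ∎

## 4 Comparison with the model with NHPP arrivals

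### 4.1 Identically distributed arrival times

**Theorem 9.** *In models (M1), (M2), (M3), and (D) with CTBP arrivals, for all $K\ge1$ and all $F$,*

$$
\hat p\ge p-\frac{p^2}2. \tag{8}
$$

**Remark 10.** If $\hat p\le1/2$, then (8) reads $p\le1-\sqrt{1-2\hat p}$. A Poisson risk of 1% thus implies $p<1.006\%$.

The proof uses two elementary estimates, which are proved in Appendix C. Let $\chi(y)=(-1)\vee(y\wedge1)$ and $\omega(y)=1\wedge(y-1)^+$.

**Lemma 11.** *Let $n\ge1$ and $K\ge n^2+1$ be integers, and let $N$ be Poisson with mean $K$. Put $Y=(N-K)/n$ and $\pi_0=\Pr[N=K]$. Then $\mathrm E[\chi(Y)]\ge-\pi_0/3$ and $\mathrm E[\omega(Y)]\ge\pi_0/3$.*

We also use Ramanujan's estimate, proved by Szegő and Watson (see [9]). For every integer $K\ge1$,

$$
\Pr[N<K]+\vartheta\Pr[N=K]=\tfrac12\qquad\text{for some }\vartheta\in[\tfrac13,\tfrac12]. \tag{9}
$$

*Proof of Theorem 9.* With $g=G(K)=1-p$, the claim is $\mathrm E[G(N)]\le(1+g^2)/2$. This is trivial for $g=1$. For $g=0$, it follows from monotonicity and (9). Let $0<g<1$ and $\gamma=-\log g$. By Corollary 7 (ii) or Theorem 8,

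$$
G(k)\le1\wedge ge^{-\eta(k-K)},\qquad\text{where }\eta=\log\frac{G(K-1)}{G(K)}\in[0,\gamma].
$$

It therefore suffices to bound $\Phi(\eta)=\mathrm E[1\wedge ge^{-\eta(N-K)}]$ on $[0,\gamma]$.

We have $\Phi(0)=g\le(1+g^2)/2$. On the interval $[\gamma/(n+1),\gamma/n]$, the minimum equals 1 if $N-K\le-n-1$, and it equals the exponential term otherwise. Hence $\Phi$ is convex on this interval, and we need only consider $\eta=\gamma/n$ for integers $n\ge1$. With $Y=(N-K)/n$, we must show that

$$
\mathrm E\big[g^{(1+Y)^+}\big]\le\frac{1+g^2}2. \tag{10}
$$

*Case $K\le n^2$.* Here $\mathrm E[Y]=0$ and $\mathrm E[Y^2]\le1$. Let $Q$ be the quadratic polynomial that agrees with $g^{1+y}$ at $y=-1$ and is tangent to it at $y=1$. Since $g^{1+y}$ has a negative third derivative, the interpolation error formula gives $Q(y)\ge g^{1+y}$ for $y\ge-1$. Since $Q$ is convex and $Q'(1)<0$, we also have $Q(y)\ge1$ for $y\le-1$. Therefore

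$$
\mathrm E\big[g^{(1+Y)^+}\big]\le\mathrm E[Q(Y)]\le\frac{Q(-1)+Q(1)}2=\frac{1+g^2}2 .
$$

*Case $K\ge n^2+1$.* Bounding $g^{1+y}$ by its chords on $[-1,1]$ and $[1,2]$, and using its exact value at $y=0$, we obtain for all $y$

$$
g^{(1+y)^+}\le\frac{1+g^2}2-\frac{1-g^2}2\chi(y)-\frac{(1-g)^2}2\mathbf 1\{y=0\}-g^2(1-g)\,\omega(y).
$$

By Lemma 11, the left-hand side of (10) is at most

$$
\frac{1+g^2}2+\frac{\pi_0(1-g)}6\big[(1+g)-3(1-g)-2g^2\big]=\frac{1+g^2}2-\frac{\pi_0(1-g)^3}3 .
$$

This proves (10). ∎

Theorem 9 gives a precise form, for upper percentiles, to the comparison observed in [12].

**Corollary 12.** *Assume CTBP arrivals, and consider any of the following quantities:*

- *the number of lost customers in (M1);*
- *$L(t)$ or $\max_{t\le T}L(t)$, in (M1) without losses or in (D);*
- *the longest waiting time in (M2) or (D);*
- *the population at time $T$ in (M3).*

*For $0<\beta<1$, its $\beta$-quantile is at most the $\frac{1+\beta^2}2$-quantile of the same quantity in the Poisson model.*

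*Proof.* Take as the target that the quantity does not exceed the latter quantile (cf. Remark 1). Then $(1+\beta^2)/2\le1-\hat p\le(1+(1-p)^2)/2$ by (8), so $1-p\ge\beta$. ∎

For instance, at every time, the 95th percentile of the CTBP/M/$c$ queue length is at most the 95.125th percentile of the M${}_t$/M/$c$ queue length.

### 4.2 Arbitrary independent arrival times

When the $F_i$ differ, we use the Lorentzian property in all $K$ variables. The next lemma is Gurvits's capacity inequality [11, Thm. 3.5] in probabilistic form. We include his induction because we need the restriction to $y\ge0$.

**Lemma 13.** *If $u$ is Lorentzian on $\mathbb N^K$, then*

$$
u(1,\dots,1)\ge\inf_{y\in[0,\infty)^K}\mathrm E\Big[u(N_1,\dots,N_K)\,e^{\sum_iy_i(N_i-1)}\Big].
$$

*Proof.* Fix $j$ and $y_1,\dots,y_{j-1}\ge0$, and put

$$
a_n=\mathrm E\Big[u(N_1,\dots,N_{j-1},n,1,\dots,1)\,e^{\sum_{i<j}y_i(N_i-1)}\Big].
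$$

Up to a constant factor, the exponential weight changes the mean of $N_i$ to $\lambda_i=e^{y_i}$. Apply Lemma 3 with $P=\prod_{i<j}(1-\lambda_i/k+\lambda_iz_i/k)^k$ and let $k\to\infty$. This shows that $(a_n)$ is nonincreasing and log-concave.

If $a_1>0$, then $y_j=\log(a_0/a_1)\ge0$ satisfies $a_ne^{y_j(n-1)}\le a_1$ for all $n$. If $a_1=0$, then $\mathrm E[a_{N_j}e^{y_j(N_j-1)}]=a_0e^{-1-y_j}$, which tends to 0 as $y_j\to\infty$. In both cases,

$$
\inf_{y_j\ge0}\mathrm E\big[a_{N_j}e^{y_j(N_j-1)}\big]\le a_1 .
$$

Applying this for $j=1,\dots,K$ proves the lemma. ∎

**Theorem 14.** *Consider (M1), (M2), or (M3) with arbitrary $K$ and $F_1,\dots,F_K$. If $0<\hat p\le1/20$, then*

$$
p\le\hat p+\frac54\min\Big\{2\hat p^{3/2},\ \hat p^2\log^2\frac3{\hat p}\Big\}. \tag{11}
$$

*Proof.* Let $Z=u(N_1,\dots,N_K)\in[0,1]$, so that $\mathrm E[1-Z]=\hat p$. Put

$$
a=\min\{\sqrt2\,\hat p^{3/4},\ \hat p\log(3/\hat p)\}\le0.15 .
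$$

By Theorem 6 and Lemma 13, it suffices to show that

$$
\mathrm E[Ze^{\sigma X}]\ge1-\hat p-\tfrac54a^2 \tag{12}
$$

for all $\sigma\ge0$ and all $X=\sum_iy_i(N_i-1)$ with $y_i\ge0$ and $\sum_iy_i^2=1$.

For $k\ge2$, the $k$-th cumulant of $X$ is $\sum_iy_i^k\in[0,1]$. Hence

$$
\mathrm E[X]=0,\quad\mathrm E[X^2]=1,\quad\mathrm E[X^3]\ge0,\quad\mathrm E[X^4]\le4,\quad\mathrm E[e^X]\le e^{e-2}<3 .
$$

With $X^-=(-X)^+$, it follows that $\mathrm E[(X^-)^3]\le\frac12\mathrm E[|X|^3]\le1$. The Cauchy–Schwarz inequality gives $\mathrm E[(1-Z)X^2]\le2\sqrt{\hat p}$, and then

$$
m:=\mathrm E[ZX^2]\ge1-2\sqrt{\hat p}\ge0.55,\qquad\mathrm E[(1-Z)X]\le\sqrt2\,\hat p^{3/4}.
$$

Jensen's inequality under the density $(1-Z)/\hat p$ gives $\mathrm E[(1-Z)X]\le\hat p\log(3/\hat p)$. Thus $\mathrm E[ZX]\ge-a$.

We now use the inequality $e^s\ge1+s+s^2/(2+s^-)$, valid for all real $s$, followed by the Cauchy–Schwarz inequality:

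$$
\mathrm E[Ze^{\sigma X}]-(1-\hat p)\ge-a\sigma+\sigma^2\,\mathrm E\Big[\frac{ZX^2}{2+\sigma X^-}\Big]\ge-a\sigma+\frac{\sigma^2m^2}{2m+\sigma}.
$$

Put $\xi=1+\sigma/(2m)$ and $\epsilon=a/m^2<1/2$. The last expression equals

$$
2m^3\Big[(1-\epsilon)\xi+\frac1\xi-2+\epsilon\Big]\ge-2m^3\big(1-\sqrt{1-\epsilon}\big)^2=-\frac{2a^2}{m\,(1+\sqrt{1-\epsilon})^2}.
$$

The denominator is at least $0.55\,(1+2^{-1/2})^2>1.6$, which proves (12). ∎

For example, consider an appointment system of type (M2) with independent unpunctuality and no-shows. If the Poisson model with the same mean has a risk of 1%, then the actual risk is at most 1.25%.

**Remark 15.** Fixing some coordinates of a Lorentzian function leaves a Lorentzian function. In (M1)–(M3), Theorems 9 and 14 therefore remain valid when the same fixed number of customers is added at time 0 to both the original and the Poisson model.

## 5 Examples

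*The quadratic term is needed, and its constant is optimal.* In (M1), take $\mu=\theta=0$ and $r=0$. Let $b\equiv0$, and let each customer show up with probability $q\in(0,1)$. Then $\hat p=1-e^{-Kq}<1-(1-q)^K=p$, so the inequality $p\le\hat p$ can fail for every $K$. For $K=1$, we have $\hat p=p-p^2/2+O(p^3)$. If instead $b\equiv K-1$ and everybody shows up, then $p=1$ and $\hat p=\Pr[N\ge K]\to1/2$ as $K\to\infty$. Thus (8) is sharp at both ends of the range of $p$.

*Concavity of the service rate is needed for log-concavity.* Let all customers arrive at time 0, with $b\equiv\infty$ and $r=0$. During $[0,\epsilon]$, let services be completed at rate $\mu(\ell)$, with no abandonment. For one further time unit, let customers abandon at total rate $\ell$, with no service. Then

$$
G(K)=\mathrm E[e^{-L(\epsilon)}]=e^{-K}\big(1+\epsilon(e-1)\mu(K)+o(\epsilon)\big).
$$

If $G$ is log-concave for all small $\epsilon$, then $\mu$ is concave.

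*General service times allow the factor 2.* Let all customers arrive at time 0 at a single server. A service takes time $M\ge2$ with probability $\epsilon$, and time 1 otherwise. The target is that the system is empty at time $M+K-2$. Then $p=1-(1-\epsilon)^K$. In the limit $M\to\infty$, the Poisson model misses the target exactly when there are at least two long services, or one long and at least $K-1$ short ones. Letting $\epsilon\to0$ next gives $\hat p/p\to\Pr[N\ge K-1]$, which tends to $1/2$ as $K\to\infty$.

*Monotonicity alone does not give Theorem 14.* Let the $K$ customers arrive in $K$ disjoint windows, one in each. The event that every window contains an arrival is increasing. It has probability 1, while its probability in the Poisson model is $(1-e^{-1})^K$.

## 6 Conclusion

We showed that, in models (M1)–(M3), the probability of meeting a target is a Lorentzian function of the numbers of customers of different types. With CTBP arrivals, this gives log-concavity in $K$ and the sharp bound $\hat p\ge p-p^2/2$, and both results also hold in model (D). With arbitrary independent arrival times in (M1)–(M3), a small Poisson risk bounds the actual risk up to a term of order $\hat p^2\log^2(1/\hat p)$. In these models, existing methods for NHPP arrivals can thus certify a system with a fixed population, without tracking the cumulative number of arrivals.

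The bounds are one-sided, and the Poisson model may be very pessimistic. They concern probabilities and quantiles, and we have not compared variances. We do not know whether the logarithm in (11) is necessary. It also remains open whether log-concavity in $K$ holds for service times between the exponential and the constant case, such as Erlang distributions.

## Appendix A: Proof of Lemma 3

By induction, we may assume that $P$ is a single form $w$. By continuity, we may assume that all $w_i>0$. The function $u'(x)=\sum_{i=0}^dw_iu(x+e_i)$ is nonincreasing with values in $[0,1]$. Fix $x$, and put $H_i=H_u(x+e_i)$ and $M=H_{u'}(x)=\sum_iw_iH_i$.

If $u(x+e_i)=0$, then $H_i$ and the $i$-th row of every $H_j$ vanish, so we discard the index $i$. If no index remains, then $M=0$. Otherwise the index 0 remains, and $M_{0i}\ge w_0u(x+e_i)>0$ for every remaining $i$. Thus $M$ is irreducible and $(Mw)_i>0$.

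The symmetry of $u(x+e_i+e_j+e_k)$ in $i,j,k$ gives $w^\top H_iv=(Mv)_i$ for every vector $v$. Applying (2) to each $H_i$, we obtain

$$
v^\top Mv=\sum_iw_i\,v^\top H_iv\le\sum_iw_i\frac{(Mv)_i^2}{(Mw)_i}=v^\top M\Delta Mv,\qquad\Delta=\mathrm{diag}\Big(\frac{w_i}{(Mw)_i}\Big).
$$

Put $\Gamma=\Delta^{1/2}M\Delta^{1/2}$. Then $\Gamma^2-\Gamma$ is positive semidefinite, so $\Gamma$ has no eigenvalue in $(0,1)$. The matrix $\Gamma$ is nonnegative and irreducible, and it fixes the positive vector $\Delta^{-1/2}w$. By the Perron–Frobenius theorem, 1 is its largest eigenvalue and is simple. Hence $\Gamma$, and therefore $M$, has exactly one positive eigenvalue. The statement on $B_P$ is the case $x=0$. ∎

## Appendix B: Proof of Theorem 6 for model (M2)

The number of services begun by time $t$ is $\min(A(t),D(t)+c)$. The target is therefore that $A(s_a)-D(s_a+\tau)\le c$ for all $a$. Since it involves only the counting process $D$, we may assume that each service completion removes a customer with the earliest arrival epoch.

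Customers with epoch $s_a$ form class $a$. Let $x_a$ count those not yet removed, whether or not they have arrived, and put $n_a=x_1+\dots+x_a$. The $a$-th check, at time $s_a+\tau$, requires $n_a\le c$. In the service step on a cell $C$, each busy server independently completes a service with probability $\delta=\frac12\wedge\int_C\mu(t)\,dt$. The terminal function is $u\equiv1$.

Consider a stage at which classes $1,\dots,k$ have arrived and checks $1,\dots,j$ are past, so that $j\le k$. Let $\xi_a\ge0$ be the number of completions from this stage until check $a$. Then

$$
u(x)=\Pr[(n_a\vee c)-\xi_a\le c\ \text{ for all }a>j], \tag{13}
$$

and the law of $(\xi_a)$ depends on $x$ only through $n:=n_k$ and $x_{k+1},\dots,x_m$. List the classes of the customers present as $\kappa_1\le\dots\le\kappa_n$, and put $\kappa_0=1$. From (13) we obtain three facts.

(a) We have $z_1\preceq z_2\preceq\dots\preceq z_k$.

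(b) The value $u(x)$ is determined by $n$, by $\kappa_{c+1},\dots,\kappa_n$, and by $x_{k+1},\dots,x_m$.

(c) The value $u(x)$ depends on $x_1,\dots,x_j$ only through their sum.

An arrival step does not change the state, so $u'=u$. For the $j$-th check, $u'(x)=\mathbf 1\{n_j\le c\}u(x)$. By (c), this function is obtained from $\mathbf 1\{x_j\le c\}u(x)$ by (4) with $w_{a,l}=z_j$ for $a\le j$. It is therefore Lorentzian by (6) and Lemma 4.

It remains to treat the service step, where we may assume $k\ge1$. Put $y=\delta+(1-\delta)z_1$. By (b), the survivors among the first $n\wedge c$ customers may be relabelled as class 1. Hence

$$
u'(x)=\langle P\rangle,\qquad P=y^{n\wedge c}\prod_{l=c+1}^nz_{\kappa_l}\prod_{a>k}z_a^{x_a}.
$$

Fix $x$, and put $v_i=z_i$ for $i=0$ and for $i>k$. We shall find forms $v_1,\dots,v_k$ and numbers $\gamma_1\ge\dots\ge\gamma_k\ge0$ such that

$$
u'(x+e_a+e_{a'})=B_P(v_a,v_{a'})-\gamma_{a\vee a'}\mathbf 1\{1\le a,a'\le k\},\qquad0\le a,a'\le m. \tag{14}
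$$

This suffices. Row 0 of (14) shows that $u'$ is nonincreasing. With $\gamma_{k+1}=0$, the subtracted matrix has the quadratic form $\sum_{l=1}^k(\gamma_l-\gamma_{l+1})(\zeta_1+\dots+\zeta_l)^2\ge0$. Hence $H_{u'}(x)$ is hyperbolic by Lemma 3.

*Case $n\ge c$.* Adding a customer of class $a\in\{1,\dots,k\}$ multiplies $P$ by $v_a:=z_{a\vee\kappa_c}$. Now add two customers, of classes $1\le a\le a'\le k$. The two largest of $\kappa_1,\dots,\kappa_c,a,a'$ join those behind the first $c$. This multiplies $P$ by $v_av_{a'}$ if $a'\ge\kappa_c$, and by $z_{\kappa_c}z_{a'\vee\kappa_{c-1}}$ if $a'<\kappa_c$. Thus (14) holds with

$$
\gamma_l=\big\langle Pz_{\kappa_c}(z_{\kappa_c}-z_{l\vee\kappa_{c-1}})\big\rangle\ \text{ for }l<\kappa_c,\qquad\gamma_l=0\ \text{ for }l\ge\kappa_c .
$$

These numbers are nonnegative and nonincreasing by (a).

*Case $n<c$.* Take $v_1=\dots=v_k=\tilde y:=\delta+(1-\delta)z_k$. By (b), the classes of the customers present are irrelevant when there are at most $c$ of them. Hence every entry of $H_{u'}(x)$ equals $B_P(v_a,v_{a'})$, unless $n=c-1$ and $1\le a,a'\le k$. If $n\le c-2$, we therefore take $\gamma_l=0$.

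If $n=c-1$, the remaining entries equal $\langle Py\,z_{a\vee a'}\rangle$. Moreover, $\langle P\tilde y^2\rangle=\langle Py\tilde y\rangle$ by (b), because in the only term with $c+1$ customers present, the last customer has class $k$ on both sides. Thus (14) holds with $\gamma_l=\langle Py(\tilde y-z_l)\rangle$. These numbers are nonnegative and nonincreasing, since $z_1\preceq\dots\preceq z_k\preceq\tilde y$. ∎

## Appendix C: Proof of Lemma 11

Let $\pi_i=\Pr[N=K+i]$ and $d_i=\Pr[N\ge K+i]-\Pr[N\le K-i]$. Then $\mathrm E[\chi(Y)]=\frac1n\sum_{i=1}^nd_i$. By (9), $d_1=(2\vartheta-1)\pi_0\ge-\pi_0/3$. For $1\le i\le n$ we have $i^2\le K$, so

$$
\frac{\pi_{-i}}{\pi_i}=\Big(1+\frac iK\Big)\prod_{l=1}^{i-1}\Big(1-\frac{l^2}{K^2}\Big)\ge\Big(1+\frac iK\Big)\Big(1-\frac i{3K}\Big)\ge1 .
$$

Hence $d_{i+1}=d_i+\pi_{-i}-\pi_i\ge d_i$, which proves the first estimate.

For the second estimate, we have

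$$
\frac{\mathrm E[\omega(Y)]}{\pi_0}\ge\sum_{i=1}^n\frac in\prod_{l=1}^{n+i}\frac K{K+l}.
$$

The right-hand side increases with $K$, so we may take $K=n^2+1$. For $n=1$ it equals $1/3$. For $n=2$ it equals $\frac{125}{672}+\frac{625}{3024}>0.39$.

For $n\ge3$, we bound the product from below by $\exp(-(n+i)(n+i+1)/(2K))$ and apply Jensen's inequality with weights proportional to $i$. The sum is then at least

$$
\frac{n+1}2\exp\Big(-\frac{17n(n+1)+2}{12(n^2+1)}\Big)\ge2e^{-7/4}>\frac13,
$$

where we used $4n^2-17n+19>0$ to bound the exponent. ∎
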